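# A short proof of Hoeffding's inequality with higher moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Light (2020) sharpened Hoeffding's inequality by a closed-form factor computed from the first $p$ moments of each summand. The existing proofs replace the moment-generating function by a majorant and show that the derivative of the majorant is log-convex. We prove the same theorem, for every $p$ and with the same constants, without a majorant and without log-convexity. One chain of two elementary inequalities shows that the usual proof of Hoeffding's inequality still works when the range of each summand is shortened by Light's factor. We also show that the bound decreases as $p$ grows.

## 1 Introduction

Concentration inequalities control how far a random quantity can stray from its mean (see Boucheron et al. (2013) for a general account). The basic example is due to Hoeffding (1963). If $S_n$ is a sum of independent random variables $X_i$ with values in $[0,b_i]$, then for $t>0$

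$$\mathbb P(S_n-\mathbb E(S_n)\ge t)\le \exp\left(-\frac{2t^2}{\sum_{i=1}^n b_i^2}\right).\tag{1}$$

The main theorem of Light (2020, Theorem 2; see also Light, 2023) multiplies each $b_i^2$ in (1) by an explicit factor $C_p\in(0,1]$ that uses the first $p$ moments of $X_i$.

We know of two proofs. Both bound the moment-generating function by a function $f$ built from $p$ moments, for which $C_p=(f''/f')^2$. Their main task is to show that $f'$ is log-convex. Light does this by an induction that combines moment inequalities with l'Hôpital's rule for monotonicity. Batzaya et al. (2026), who extend the theorem to partly dependent summands, give a shorter argument. They expand $f$ in a power series, check that its sequence of derivatives at zero is log-convex, and prove a lemma that transfers log-convexity from the sequence to the function.

In this paper we show that this task can be avoided. The usual proof of (1) uses the range $[0,b]$ of a summand $X$ only through the inequality $X(X-b)\le0$. Moreover, it needs that inequality only on average, with weight $e^{sX}$, for $s$ up to the Chernoff parameter. We check directly that the smaller number $r=b\sqrt{C_p}$ satisfies

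$$\mathbb E\big(X(X-r)e^{sX}\big)\le 0$$

for these values of $s$. The only fact about moments that we use is that they decrease when $b=1$. The usual proof then runs with $r$ in place of $b$.

## 2 Main results

Section 2.1 contains the one lemma that we need. Section 2.2 states Light's theorem and compares the proofs. All proofs are in Section 4, and they rely on no result from the papers above.

We begin with notation. Let $X$ take values in $[0,b]$ almost surely, with $\mathbb P(X>0)>0$, and write $m_k=\mathbb E(X^k)$. For an integer $p\ge1$ and $y>0$ define

$$
\begin{aligned}
A_p(y)&=m_pe^y+\sum_{j=0}^{p-3}\frac{y^j}{j!}\left(b^{p-j-2}m_{j+2}-m_p\right),\\
B_p(y)&=m_pe^y+\sum_{j=0}^{p-2}\frac{y^j}{j!}\left(b^{p-j-1}m_{j+1}-m_p\right),
\end{aligned}
\tag{2}
$$

where empty sums are zero. Light's factor is

$$C_p(y,b,X)=\left(\frac{A_p(y)}{B_p(y)}\right)^2 .$$

It depends on $X$ only through $m_1,\dots,m_p$. Both $A_p(y)$ and $B_p(y)$ are positive, as (5) below shows.

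### 2.1 An effective range

The following lemma says in what sense $b\sqrt{C_p}$ acts as an upper bound for $X$.

**Lemma 1.** *Let $X$ be as above, let $p\ge1$ be an integer, and let $u>0$. Put $r=b\sqrt{C_p(ub,b,X)}$. Then $0<r\le b$, and*

$$\mathbb E\big(X(X-r)e^{sX}\big)\le0\qquad\text{for all } 0\le s\le u.\tag{3}$$

### 2.2 The Hoeffding type inequality

**Theorem 1** (Light, 2020, Theorem 2)**.** *Suppose that $X_1,\dots,X_n$ are independent, that $X_i\in[0,b_i]$ almost surely, and that $\mathbb P(X_i>0)>0$ for each $i$. Let $p\ge1$ be an integer, and put*

$$S_n=\sum_{i=1}^nX_i,\qquad D_n=\sum_{i=1}^n\left(\frac{\mathbb E(X_i^2)}{\mathbb E(X_i)}\right)^2 .$$

*(i) For every $t>0$,*

$$\mathbb P(S_n-\mathbb E(S_n)\ge t)\le\exp\left(-\frac{2t^2}{\sum_{i=1}^n b_i^2\,C_p(4tb_i/D_n,\,b_i,\,X_i)}\right).\tag{4}$$

*(ii) The factors satisfy $0<C_p\le1$ and $C_1=1$. Hence (4) is at least as strong as (1), and the two coincide for $p=1$.*

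**Remark 1.** (i) Our proof works unchanged if $p$ depends on $i$, or if $4t/D_n$ in (4) is replaced by any larger number. The second variant gives Corollary 1 of Light (2020), whose original proof uses the monotonicity of $C_p$ in $y$.

(ii) Like the theorem, Lemma 1 concerns the actual moments of the summands. Light (2020, Remark 1(iii)) separately mentions a variant for log-convex upper bounds on the moments. We do not treat that variant, or the Bennett type inequalities of that paper.

**The approach.** For $b=1$, the proof of Batzaya et al. (2026, Lemma 3.2 and Theorems 3.3 and 3.4) has four parts.

- (a) The moment-generating function is bounded by $f(y)=\sum_{j\ge0} m_{\min(j,p)}\,y^j/j!$.
- (b) The sequence $m_{\min(j,p)}$ is log-convex. This uses the Cauchy–Schwarz inequality before the truncation index, and separate checks at and after it.
- (c) Part (b) implies that $f''/f'$ is increasing. This uses a general lemma on power series, proved with an auxiliary quadratic form.
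- (d) A bound on $(\ln f)''$ and the Chernoff method give the tail estimate.

Light's proof follows the same plan, with the induction in place of (b) and (c).

We apply (d) to the moment-generating function itself, and we replace (a), (b) and (c) by the single display (6). One inequality in that display is a termwise comparison of two series, which is also all that (a) requires for non-negative variables. The other says only that the exponential function is increasing. The saving is therefore (b) and (c), the core of both earlier proofs. We evaluate $C_p$ at one point and never need to know how it varies with $y$.

Several ingredients are borrowed. The series form (5) of $A_p$ and $B_p$ appears in Batzaya et al. (2026). Part (d), including the choice of the Chernoff parameter, is Light's adaptation of Hoeffding's argument. Applied to the moment-generating function itself, its first step is the familiar proof of Hoeffding's lemma by exponential tilting (Boucheron et al., 2013, Lemma 2.2), with the variance estimated as in Bhatia and Davis (2000). The first inequality in (6) is the standard sign argument behind Chebyshev's association inequality. What we add is the direct comparison of $C_p$ with the untruncated moment series.

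**A limiting case.** At $s=u$, inequality (3) reads

$$b\sqrt{C_p(ub,b,X)}\ \ge\ \frac{\mathbb E(X^2e^{uX})}{\mathbb E(Xe^{uX})}.$$

Light (2020, Corollary 3) identifies the right-hand side as the limit of the left-hand side when $p\to\infty$, and deduces a limiting tail bound from the bounds for finite $p$. Our proof in effect reverses this order: the limiting bound is easy to prove directly, and it implies all the others. In fact, the bounds are ordered.

**Proposition 1.** *Let $X$ be as in Lemma 1. For every $y>0$ and every integer $p\ge1$,*

$$C_{p+1}(y,b,X)\le C_p(y,b,X).$$

*The inequality is strict if $\mathbb P(0<X<b)>0$.*

Thus each additional moment strictly improves (4), unless every $X_i$ is concentrated on $\{0,b_i\}$. This is not stated in Light (2020) or in Batzaya et al. (2026). Proposition 1 of Light (2020) orders the majorants $f$, which does not by itself order the ratios $f''/f'$.

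**Example 1** (Uniform distribution)**.** Let $X$ be uniform on $[0,1]$ and let $u=1$. For $p=1,2,3,4$, the number $r$ in Lemma 1 is approximately $1$, $0.845$, $0.753$ and $0.726$. The smallest $r$ for which (3) holds is $e-2\approx0.718$.

## 3 Conclusions

Light's inequality is Hoeffding's inequality with each range $b_i$ replaced by the effective range $b_i\sqrt{C_p}$. Lemma 1 justifies the replacement using only the monotonicity of the normalized moments and of the exponential function. The same two series that prove the lemma show that the effective range shrinks as more moments are used.

## 4 Proofs

All random variables below are bounded, so expectations may be interchanged with exponential series and with derivatives in $s$.

### 4.1 Proof of the result in Section 2.1

**Proof of Lemma 1.** Dividing both lines of (2) by $b^p$ shows that $C_p(y,b,X)=C_p(y,1,X/b)$. Replacing $X,r,u,s$ by $X/b,\ r/b,\ ub,\ sb$, we may therefore assume that $b=1$. Then $m_1\ge m_2\ge\dots>0$, and expanding the exponential in (2) gives

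$$A_p(u)=\sum_{j\ge0}m_{\min(j+2,p)}\frac{u^j}{j!},\qquad B_p(u)=\sum_{j\ge0}m_{\min(j+1,p)}\frac{u^j}{j!}.\tag{5}$$

Hence $0<A_p(u)\le B_p(u)$, so $r=A_p(u)/B_p(u)\in(0,1]$. For $0\le s\le u$, inequality (3) follows from

$$
\begin{aligned}
e^{(u-s)r}\,\mathbb E\big(X(X-r)e^{sX}\big)&\le\mathbb E\big(X(X-r)e^{uX}\big)\\
&=\sum_{j\ge0}(m_{j+2}-rm_{j+1})\frac{u^j}{j!}\ \le\ A_p(u)-rB_p(u)=0.
\end{aligned}
\tag{6}
$$

For the first inequality, note that $(X-r)e^{(u-s)r}\le(X-r)e^{(u-s)X}$ whatever the sign of $X-r$. Multiply by $Xe^{sX}\ge0$ and take expectations.

The second inequality holds term by term, by (5). The terms with $j+2\le p$ are equal on the two sides. For the other terms $j+1\ge p$, so

$$m_{j+2}-rm_{j+1}\le(1-r)m_{j+1}\le(1-r)m_p .\qquad\blacksquare$$

### 4.2 Proofs of the results in Section 2.2

**Proof of Theorem 1.** (i) Put $u=4t/D_n$, $\ r_i=b_i\sqrt{C_p(ub_i,b_i,X_i)}$ and $V=\sum_{i=1}^nr_i^2$.

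**Step 1.** We bound $M(s)=\mathbb E(e^{sX_i})$ for $0\le s\le u$. Lemma 1 says that $M''\le r_iM'$ on this interval. With $q=M'/M$, it follows that

$$(\ln M)''=\frac{M''}{M}-q^2\le r_iq-q^2\le\frac{r_i^2}{4}.$$

Since $\ln M(0)=0$ and $(\ln M)'(0)=\mathbb E(X_i)$, integrating twice gives

$$\mathbb E\big(e^{s(X_i-\mathbb E(X_i))}\big)\le e^{s^2r_i^2/8}\qquad\text{for } 0\le s\le u.\tag{7}$$

**Step 2.** Lemma 1 at $s=0$ gives $r_i\ge\mathbb E(X_i^2)/\mathbb E(X_i)$, so $V\ge D_n$. Hence $s=4t/V$ lies in $[0,u]$. For this $s$, Markov's inequality, independence and (7) give

$$\mathbb P(S_n-\mathbb E(S_n)\ge t)\le\exp\left(-st+\frac{s^2V}{8}\right)=\exp\left(-\frac{2t^2}{V}\right),$$

which is (4).

(ii) The bounds $0<C_p(y,b,X)\le1$ are the bounds $0<r\le b$ of Lemma 1 with $u=y/b$. For $p=1$ both sums in (2) are empty, so $C_1=1$. $\blacksquare$

**Proof of Proposition 1.** As before, assume that $b=1$. Subtracting the two series in (5) gives

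$$1-\sqrt{C_p(y,1,X)}=\frac{1}{B_p(y)}\sum_{j=0}^{p-2}(m_{j+1}-m_{j+2})\frac{y^j}{j!}.$$

Every term of the sum is non-negative, and $0<B_{p+1}(y)\le B_p(y)$ by (5). So the right-hand side does not decrease when $p$ is replaced by $p+1$. The term gained by the sum is $\mathbb E\big(X^p(1-X)\big)\,y^{p-1}/(p-1)!$, which is positive if $\mathbb P(0<X<1)>0$. $\blacksquare$
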